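\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{fact}[theorem]{Fact}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\dmi}{DMI}
\DeclareMathOperator{\vol}{Vol}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\LD}{\mathcal{L}_{\dmi}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\tY}{\tilde{Y}}

\title{$\LD$ as a Volume: A Simpler Proof of Robustness to Label Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The loss $\LD$ of Xu, Cao, Kong and Wang scores a classifier by the determinant of the joint distribution of its output and the noisy label. Their main theorem says that this loss is legal, noise-robust and information-monotone. Its proof rests on an imported inequality for determinants of stochastic matrices and on the equality case of that inequality. We give a short, self-contained proof that needs neither. We attach to each classifier a region whose volume is the determinant in question. Label noise applies one fixed linear map to all the regions, a less informative classifier has a smaller region, and only the ground truth classifier and its relabelings have the largest possible region, a box. The one property of determinants that we use is that they measure how linear maps scale volume.
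\end{abstract}

\section{Introduction}

Large training sets are often labeled cheaply, and many of their labels are wrong. One would like a loss that ranks classifiers on such labels exactly as it would on the correct ones. Xu, Cao, Kong and Wang \cite{xu} found one, built on Kong's Determinant based Mutual Information (DMI) \cite{kong20}. Their main theorem \cite[Theorem 4.1]{xu} gives it three properties under any invertible, instance-independent noise. The loss is \emph{legal}: a ground truth classifier minimizes it, uniquely up to renaming the classes. It is \emph{noise-robust}: noise changes it by an additive constant. It is \emph{information-monotone}: processing the output of a classifier cannot lower it.

Noise-robustness is a single matrix identity. The other two properties take more work. The existing argument turns a conditional independence into a factorization through a stochastic matrix $\mathbf{S}$, and then invokes the result that
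\begin{equation}\label{eq:old}
|\det \mathbf{S}|\le 1,\quad\text{with equality only if $\mathbf{S}$ is a permutation matrix.}\tag{$*$}
\end{equation}
In \cite{xu} this result is quoted from \cite{seneta}. Kong \cite[Fact A.1]{kong20} proves it by strengthening it to substochastic matrices and inducting on the dimension, with the equality case carried through the induction.

Our observation is that no determinant has to be estimated. Consider all randomized yes/no tests that look only at the classifier's output. For each test, record how much probability it accepts from each class. These records fill a region, and
\[
\dmi(\text{output};\text{label})=\text{volume of the region}.
\]
A test on a processed output is also a test on the original output, so processing shrinks the region. A classifier whose region is as large as that of the ground truth has an error-free test for every class, so it is the ground truth up to renaming.

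In summary, we prove all three properties from one definition, for any number of classes and for randomized classifiers, without \eqref{eq:old} and without any lemma from \cite{xu} or \cite{kong20}. The printed statement in \cite{xu} has a misprint in its last clause and leaves null events implicit. We state the theorem with these points settled, and Appendix~\ref{app} shows that each adjustment is necessary.

\section{Related Work}

DMI was introduced for peer prediction by Kong \cite{kong20} and applied to noisy labels in \cite{xu}. The argument of \cite{xu}, completed by \cite[Fact A.1]{kong20}, is the simplest full proof of the theorem that we know in the literature. The induction there can be replaced by standard estimates, such as Hadamard's inequality or the bound of a determinant by a permanent. This shortens the proof of \eqref{eq:old}, but one still has to build the stochastic matrix, estimate its determinant and analyze when the estimate is tight. Our identity for noise-robustness is the one in \cite{xu}. Our treatment of the other two properties is different.

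The region we use is classical. Up to a scaling of the axes it is the zonotope of a channel, which belongs to Blackwell's comparison of experiments \cite{blackwell} and appears in economics as the Lorenz zonotope \cite{koshevoy}. Bertschinger and Rauh \cite[Lemmas 5, 7 and 8]{br} record that it lies in a cube, that garbling shrinks it, and that it determines the channel up to Blackwell equivalence. Koshevoy and Mosler \cite{km} use volumes of such bodies as inequality indices. We prove the little that we need about this region directly.

Volume interpretations of DMI also have precedents, and they are the closest earlier work. Kong \cite{kong21} obtains information-monotone measures from the volume of the set of all joint distributions that are less informative than a given one. Using $C(C-1)$-dimensional Hausdorff measure and the area formula, where $C$ is the number of classes, she shows that the unweighted volume is proportional to $\dmi^{C-1}$. The principle that inclusion yields monotonicity is therefore already present there. Chen, Feng, Kattuman and Yu \cite{chen} explain their Gram determinant score by a parallelepiped whose volume decreases under misreporting. Our contribution is to turn the volume picture into a complete proof of the theorem of \cite{xu}, including its strict inequality, which we read off from the corners of a box.

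\section{Preliminaries}

\subsection{Problem settings}

Let $\cC=\{1,\dots,C\}$ be the set of classes. A datapoint $X\in\mathcal{X}$ has a true label $Y\in\cC$ and a noisy label $\tY\in\cC$. The noise transition matrix is
\[
\mathbf{T}(y,z)=\Pr[\tY=z\mid Y=y].
\]
As in \cite{xu}, this definition presupposes that $p_y:=\Pr[Y=y]$ is positive for every $y$.

A classifier $h$ assigns measurably to each $x$ a probability vector $(h_c(x))_{c\in\cC}$. Its output $h(X)\in\cC$ is drawn from this vector with fresh randomness, so that
\[
\Pr[h(X)=c\mid X,Y,\tY]=h_c(X).
\]
We call $h$ a \emph{permutation of} $h^*$ if there is a permutation $\pi$ of $\cC$ such that $h_{\pi(c)}(x)=h^*_c(x)$ for all $c$ and almost all $x$. If every datapoint has positive probability, this means for all $x\in\mathcal{X}$. The two assumptions are those of \cite{xu}.

\begin{assumption}[Independent noise]\label{as:ind}
Given $Y$, the variables $X$ and $\tY$ are independent. Equivalently, $\Pr[\tY=z\mid X,Y]=\mathbf{T}(Y,z)$ for all $z$.
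\end{assumption}

\begin{assumption}[Informative noisy label]\label{as:inv}
$\det\mathbf{T}\neq0$.
\end{assumption}

\subsection{Information theory concepts}

For $\cC$-valued random variables $W$ and $V$, let $\mathbf{Q}_{W,V}$ be the $C\times C$ matrix whose $(w,v)$ entry is $\Pr[W=w,V=v]$.

\begin{definition}[DMI \cite{kong20} and its loss \cite{xu}]
With the convention $-\log 0=+\infty$, set
\[
\dmi(W,V)=|\det\mathbf{Q}_{W,V}|,\qquad \LD(\mathbf{Q}_{W,V})=-\log\dmi(W,V).
\]
\end{definition}

We assume no properties of DMI. We need only the textbook meaning of the determinant. Vectors are rows, and $\vol$ is ordinary volume in $\mathbb{R}^C$.

\begin{fact}\label{fact}
For every compact $K\subseteq\mathbb{R}^C$ and every real $C\times C$ matrix $\mathbf{M}$, the image $K\mathbf{M}$ has volume $|\det\mathbf{M}|\vol(K)$.
\end{fact}

\section{$\LD$: A Loss Function That Measures Volume}

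\subsection{Method overview}

A \emph{test} is a function $\varphi:\cC\to[0,1]$, which we also regard as a point of the cube $[0,1]^C$. One may think of $\varphi(w)$ as the probability of saying yes on seeing the output $w$. Define the \emph{region}
\begin{equation}\label{eq:region}
R(W,V):=[0,1]^C\,\mathbf{Q}_{W,V}
=\Big\{\big(\E[\varphi(W)\one_{V=v}]\big)_{v\in\cC}\;:\;\varphi\text{ is a test}\Big\}.
\end{equation}
It is a linear image of the unit cube. Hence it is compact, and Fact~\ref{fact} gives
\begin{equation}\label{eq:vol}
\LD(\mathbf{Q}_{W,V})=-\log\vol R(W,V).
\end{equation}
To compare two losses, it is therefore enough to compare two regions.

\subsection{Theoretical justification}

\begin{theorem}[Main Theorem of \cite{xu}]\label{thm:main}
Under Assumptions~\ref{as:ind} and~\ref{as:inv}, the loss $\LD$ has the following properties.
\begin{description}
\item[Legal.] Suppose that $h^*(X)=Y$ almost surely. Then every classifier $h$ satisfies
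\[
\LD(\mathbf{Q}_{h^*(X),\tY})\le\LD(\mathbf{Q}_{h(X),\tY}),
\]
with strict inequality unless $h$ is a permutation of $h^*$.

\item[Noise-robust.] With the finite constant $\alpha=-\log|\det\mathbf{T}|$, every classifier $h$ satisfies
\[
\LD(\mathbf{Q}_{h(X),\tY})=\LD(\mathbf{Q}_{h(X),Y})+\alpha.
\]
In particular, for any set $\mathcal{H}$ of classifiers,
\[
\argmin_{h\in\mathcal{H}}\LD(\mathbf{Q}_{h(X),\tY})=\argmin_{h\in\mathcal{H}}\LD(\mathbf{Q}_{h(X),Y}).
\]

\item[Information-monotone.] If $h'(X)$ and $Y$ are independent given $h(X)$, then
\[
\LD(\mathbf{Q}_{h(X),\tY})\le\LD(\mathbf{Q}_{h'(X),\tY}),
\]
and the same holds with $Y$ in place of $\tY$.
\end{description}
\end{theorem}

\begin{proof}
Write $W=h(X)$ and $W'=h'(X)$.

\medskip\noindent\emph{Noise-robust.} By Assumption~\ref{as:ind},
\[
\Pr[W=w,\tY=z]=\E[h_w(X)\,\mathbf{T}(Y,z)]=\sum_y\Pr[W=w,Y=y]\,\mathbf{T}(y,z).
\]
Thus $R(W,\tY)=R(W,Y)\mathbf{T}$, and Fact~\ref{fact} gives the shift by $\alpha$. The shift is finite by Assumption~\ref{as:inv}, so it suffices to prove the other two properties for the clean label $Y$.

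\medskip\noindent\emph{Information-monotone.} Given a test $\varphi'$, take a test $\varphi$ with $\varphi(W)=\E[\varphi'(W')\mid W]$. By conditional independence, $\varphi(W)=\E[\varphi'(W')\mid W,Y]$, so
\[
\E[\varphi(W)\one_{Y=y}]=\E[\varphi'(W')\one_{Y=y}]\qquad\text{for all }y.
\]
Hence $R(W',Y)\subseteq R(W,Y)$, and \eqref{eq:vol} gives the inequality.

\medskip\noindent\emph{Legal.} By \eqref{eq:region}, $R(W,Y)$ lies in the box $B=\prod_y[0,p_y]$, and $B=R(Y,Y)$ is the region of $h^*$. This gives the inequality.

If the losses are equal, then $R(W,Y)=B$, because a closed set that misses a point of $B$ misses a part of $B$ of positive volume. Let $A_y=\{w:\Pr[W=w,Y=y]>0\}$. A test that attains the corner $(0,\dots,p_y,\dots,0)$ of $B$ must equal $1$ on $A_y$ and $0$ on every other $A_{y'}$. So $A_1,\dots,A_C$ are disjoint nonempty subsets of a $C$-element set, that is, $A_y=\{\pi(y)\}$ for a permutation $\pi$. Therefore $h(X)=\pi(Y)=\pi(h^*(X))$ almost surely, and conditioning on $X$ gives $h_{\pi(c)}(X)=h^*_c(X)$ almost surely for every $c$.
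\end{proof}

\section{Conclusion and Discussion}

The three properties of $\LD$ are three relations between sets:
\[
R(W,\tY)=R(W,Y)\mathbf{T},\qquad R(W',Y)\subseteq R(W,Y),\qquad R(W,Y)\subseteq B.
\]
The earlier proof is short once \eqref{eq:old} is granted, and what we save is the need to grant or prove it. We form no transition matrix other than the given $\mathbf{T}$, and we use no induction, no expansion of a determinant and no matrix inequality. Both inequalities of the theorem hold because a subset has no more volume than the set containing it.

The proof also shows how little depends on the joint distribution being a square matrix. Suppose that a classifier has any finite number of outputs, for instance the $C$ classes and an option to abstain. There may be no determinant, but the tests in \eqref{eq:region} still define a compact region in $\mathbb{R}^C$, and \eqref{eq:vol} can serve as the definition of the loss. Every step up to the disjointness of the sets $A_y$ is unchanged. This extended loss is therefore noise-robust and information-monotone, and a classifier ties with the ground truth only if $Y$ is almost surely a function of its output.

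Like the original theorem, these results concern the population loss and make no claim about its minibatch estimate.

\appendix
\section{Other Proofs}\label{app}

This appendix compares Theorem~\ref{thm:main} with the wording in \cite{xu}. It is not used in the proof.

The information-monotone clause is printed in \cite{xu} with the conclusion
\[
\LD(\mathbf{Q}_{h(X),\tY})\le\LD(\mathbf{Q}_{h(X),Y}),
\]
in which $h'$ does not occur. The proof there also gives $\alpha$ with the opposite sign. The hypothesis of the clause, and its use in deriving legality, show that the intended conclusion is the comparison of $h$ with $h'$ proved above.

\begin{claim}
The printed inequality is false in general, and its reverse always holds.
\end{claim}

\begin{proof}
Let $X=Y$ be uniform on two classes, let $h(X)=h'(X)=X$, and flip the label with probability $1/4$. Then $\det\mathbf{T}=1/2$, the clean loss is $\log4$, and the noisy loss is $\log8$.

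For any $\mathbf{T}$, each coordinate of $\varphi\mathbf{T}^{\top}$ is an average of values of $\varphi$. So $[0,1]^C\mathbf{T}^{\top}\subseteq[0,1]^C$, and comparing volumes gives $\alpha\ge0$.
\end{proof}

\begin{claim}
The strict inequality in the legal clause can fail if a class is allowed to have probability zero, or if being a permutation of $h^*$ is required also at datapoints of probability zero.
\end{claim}

\begin{proof}
First let $C=3$, and let $X=Y=\tY$ be uniform on $\{1,2\}$, with $\mathbf{T}$ declared to be the identity. Every $\mathbf{Q}_{h(X),\tY}$ has a zero column. All losses are then $+\infty$, and a constant classifier ties with $h^*$.

Next let $C\ge2$, let $h^*$ be a deterministic ground truth classifier, and suppose that $\Pr[X=x_0]=0$. Let $h$ agree with $h^*$ except at $x_0$, where it is uniform. The two losses are equal, although no permutation matches $h$ with $h^*$ at $x_0$.
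\end{proof}

\end{document}
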